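# Estimating Asset Pricing Factors When Loadings Turn Over

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-premium PCA (RP-PCA) adds a weight $\gamma$ on average returns to principal component analysis. Its theory assumes constant loadings. I ask what it estimates when the loadings of a pervasive factor have no permanent component and decorrelate over $h$ periods. Factors are i.i.d. and sub-Gaussian, loadings are i.i.d. across the $N$ assets, and $1\ll h\ll T\ll Nh$ up to logarithms.

With one priced factor and nonnegative loading autocorrelations, every fixed $\gamma>0$ gives a consistent estimator, while covariance PCA is asymptotically uncorrelated with the factor. With several moving factors, outside a boundary case, one weight recovers at most one combination of them. Once one weight is above an explicit threshold, a few distinct weights together recover the tangency portfolio, and generically all factors. For one factor with exponential autocorrelation and $N\gg Th^{1/3}$ up to logarithms, I find the sharp threshold at which a vanishing weight becomes consistent. It changes form at $T\asymp h^{4/3}$ and is governed by a Schrödinger operator with white-noise potential.

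## 1. Introduction

### Motivation

Pelger and Lettau (2017) and Lettau and Pelger (2020) estimate latent factors from the eigenvectors of
$$X^\top\Big(I_T+\frac{\gamma}{T}\mathbb 1\mathbb 1^\top\Big)X ,$$
where $X$ is a $T\times N$ panel of excess returns. Covariance PCA is the case $\gamma=-1$. For strong factors, their theory makes $\gamma$ a matter of efficiency only: every weight is consistent, and $\gamma=0$ is best under i.i.d. residuals. The 2017 presentation ends by proposing to apply the estimator, after a projection, to stocks whose loadings depend on characteristics such as past returns.

A stock does not remain a momentum winner, however. In a long sample, such loadings are replaced many times. An eigenvector is a portfolio with fixed weights, so it is not clear that it can follow the factor at all. What does RP-PCA estimate in this situation?

### Contribution

- **The weight decides consistency.** For a single priced factor whose loadings turn over with nonnegative autocorrelations, the squared correlation between estimate and factor tends to one if $\gamma>0$ and to zero if $\gamma<0$. The failure occurs even without idiosyncratic noise (Corollary 1).
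- **One weight yields at most one moving factor.** Theorem 1 allows any fixed number of static and moving factors and a general integrable loading autocovariance. A $K\times K$ signal matrix determines whether a combination of the moving factors is recovered, and which one. Outside a boundary case, all later components of fixed rank are asymptotically uncorrelated with every true factor.
- **Several weights yield more.** Above the threshold, taking one factor from each of several weights recovers the tangency portfolio and, generically, the whole factor space. This needs no characteristics, state variable or bandwidth (Corollary 2).
- **The threshold is sharp.** Theorem 2 treats one factor with exponential autocorrelation in a wide panel. For $T\gg h^{4/3}$ it gives the critical weight with its exact constant. For $T=O(h^{4/3})$ it gives the limiting distribution of the correlation. The weight $\gamma=0$ is inconsistent in both regimes.

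### Literature

The closest results concern PCA under unstable loadings. Bates, Plagborg-Møller, Stock and Watson (2013) prove consistency when the instability around a fixed loading matrix is limited. Mikkelsen, Hillebrand and Urga (2019) allow stationary fluctuations around a permanent loading. Here the moving factors have no permanent loading.

Local PCA (Motta, Hafner and von Sachs, 2011; Su and Wang, 2017) treats loadings that are smooth in $t/T$ and estimates factors up to a date-dependent rotation. Fan, Liao and Wang (2016), Kelly, Pruitt and Su (2019) and Pelger and Xiong (2022) use observed variables that drive the loadings. Lyu and Yuan (2025) study temporally weighted PCA with constant loadings. I know of no earlier consistency result for a full-sample principal component estimator under complete turnover of unobserved loadings.

Several ideas used below come from earlier work. Loading changes create additional apparent factors (Breitung and Eickmeier, 2011; Baltagi, Kao and Wang, 2017). Persistent data produce trigonometric principal components (Onatski and Wang, 2021). The Krylov space in Corollary 2 is familiar from partial least squares (Helland, 1990). The variational passage to a random operator follows Ramírez, Rider and Virág (2011), and the constant $3/8$ in Theorem 2 comes from McKean (1994).

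### Agenda

Section 2 sets up the model. Section 3 treats fixed weights and Section 4 vanishing weights. Section 5 covers projected RP-PCA, and Section 6 concludes. All proofs are in the Appendix.

## 2. The Model

Excess returns follow
$$X_{t,i}=G_t^\top\beta_i+F_t^\top\Lambda_{t,i}+e_{t,i},\qquad t\le T,\quad i\le N .$$
The $K_0\ge0$ *static* factors $G_t$, such as the market, have constant loadings. The $K\ge1$ *moving* factors $F_t$ have loadings with memory of order $h$. Both $N$ and $h$ depend on $T\to\infty$, while $K_0$ and $K$ are fixed.

Let $\iota=\mathbb 1/\sqrt T$ and $W=(I_T+\gamma\iota\iota^\top)^{1/2}$ for $\gamma\ge-1$. Let $\hat\Lambda_j$ be the eigenvector of the $j$-th largest eigenvalue $\hat\theta_j$ of $X^\top W^2X/(Nh)$. The $j$-th RP-PCA factor is $\hat F_j=X\hat\Lambda_j$.

Throughout, $\widehat{\mathrm{Corr}}$ is the sample correlation. A set of estimated series is *consistent* for a set of true series of the same size if all their sample canonical correlations tend to one in probability.

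**Illustration.** Take one moving factor and no noise. A fixed portfolio $w$ earns $F_t\psi_t$, where $\psi_t=\sum_iw_i\Lambda_{t,i}$ is its exposure at date $t$. The portfolio reproduces the factor only if $\psi_t$ is nearly constant. All slowly varying exposure paths explain almost the same second moment, so the time-series objective barely distinguishes among them. Only the constant part of $\psi$ earns a risk premium. A positive $\gamma$ therefore breaks the tie in favor of the constant path, and a negative $\gamma$ breaks it against that path.

## 3. Moving Factor Model

**Assumption 1.**

1. The vectors $(G_t,F_t)$ are i.i.d. with a fixed sub-Gaussian law and a positive definite covariance matrix. They are independent of the loadings.
2. The loadings $(\beta_i,(\Lambda_{t,i})_{t\in\mathbb Z})$ are i.i.d. across $i$, and their coordinates have uniformly bounded sub-Gaussian norms. The matrix $E[\beta_i\beta_i^\top]$ is fixed and positive definite, and $E[\Lambda_{t,i}\beta_i^\top]=0$.
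3. $E[\Lambda_{t,i}\Lambda_{s,i}^\top]=\Gamma_h(t-s)$, where $x\mapsto\Gamma_h(\lfloor hx\rfloor)$ converges in $L^1(\mathbb R)$ to a function $\Gamma$. The matrix $\Omega=\int\Gamma$ is positive definite.
4. $\log T=o(h)$, $h=o(T)$, $T\log N\log T=o(Nh)$, and $\|e\|^2=o_p(Nh)$ in operator norm.

Examples are Gaussian AR(1) loadings with coefficient $e^{-1/h}$, and centered bounded characteristics that are redrawn with probability $1/h$ each period. The condition on $e$ holds whenever $\|e\|^2=O_p(N+T)$. The regime $N\asymp T$ is allowed if $h\gg\log^2T$.

**Definition: edge and signal matrix.** Let $M=E[F_tF_t^\top]$ and $S(\omega)=\int\Gamma(x)e^{-i\omega x}dx$. The *edge* is
$$b=\max_\omega\ \lambda_{\max}\big(M^{1/2}S(\omega)M^{1/2}\big).$$
Let $\alpha$ and $\Sigma_{F|G}$ be the intercept and residual covariance in the population regression of $F_t$ on $G_t$. Let $s_G$ be the maximal Sharpe ratio of $G_t$. If $K_0=0$, these are $E[F_t]$, $\mathrm{Var}(F_t)$ and $0$. The *signal matrix* is
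$$M_{RP}(\gamma)=\Omega^{1/2}\big(\Sigma_{F|G}+\tau\,\alpha\alpha^\top\big)\Omega^{1/2},\qquad \tau=\frac{1+\gamma}{1+(1+\gamma)s_G^2}.$$
Denote its largest eigenvalue by $\theta(\gamma)$ and a corresponding unit eigenvector by $q$. Put $a(\gamma)=\Omega^{1/2}q$.

**Theorem 1: RP-PCA with moving loadings.** *Let Assumption 1 hold and fix $\gamma\ge-1$.*

1. *The first $K_0$ estimated factors are consistent for $G$.*
2. *If $\theta(\gamma)>b$, then $\hat\theta_{K_0+1}\xrightarrow{p}\theta(\gamma)$, and $\hat F_{K_0+1}$ is consistent for $a(\gamma)^\top F_t-c^\top G_t$ for some constant vector $c$.*
3. *Suppose $b$ is not an eigenvalue of $M_{RP}(\gamma)$. Fix $j\ge K_0+2$, or $j=K_0+1$ if $\theta(\gamma)<b$. Then $\hat\theta_j\xrightarrow{p}b$, and the sample correlation of $\hat F_j$ with every coordinate of $(G,F)$ tends to zero in probability.*

The edge $b$ does not involve the residuals. It is produced by copies of the factors themselves, multiplied by varying exposures. For $\gamma\le0$ one always has $\theta(\gamma)\le b$, so neither centered nor uncentered PCA falls under part 2.

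**Corollary 1: one-factor model.** *Let Assumption 1 hold with $K_0=0$, $K=1$, $E[F_t]\ne0$ and $\Gamma\ge0$. Then*
$$\widehat{\mathrm{Corr}}(\hat F_1,F)^2\xrightarrow{p}\begin{cases}1&\text{if }\gamma>0,\\ 0&\text{if }-1\le\gamma<0.\end{cases}$$

By part 3 of Theorem 1, extracting a few more components at the same weight does not help. But the recovered combination $a(\gamma)$ changes with the weight. Define
$$\mathcal K=\mathrm{span}\{(\Omega\Sigma_{F|G})^j\,\Omega\alpha:\ j\ge0\},\qquad d=\dim\mathcal K .$$

**Corollary 2: one factor from each weight.** *Let Assumption 1 hold, and fix $\gamma_1<\dots<\gamma_d$ with $\theta(\gamma_1)>b$. Take the first $K_0$ factors at $\gamma_1$, and the factor $\hat F_{K_0+1}$ at each of the $d$ weights.*

*These series are consistent for the span of $G$ and $\{a^\top F:a\in\mathcal K\}$. Their maximal sample Sharpe ratio converges in probability to the maximal Sharpe ratio of all $K_0+K$ true factors. If $\Omega\Sigma_{F|G}$ has distinct eigenvalues and $\Omega\alpha$ has a nonzero component along each eigenvector, then $\mathcal K=\mathbb R^K$.*

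If $K_0=0$ and $E[F_t]\neq0$, every sufficiently large $\gamma_1$ qualifies. With priced static factors, $\tau$ stays below $1/s_G^2$, so a qualifying weight need not exist when $\alpha$ is small.

The restriction to $\mathcal K$ cannot be removed in general by using another estimator. In the next example, $\mathcal K$ is the first coordinate axis.

**Proposition 1.** *Let $K_0=0$, $F_t\sim N((\mu,0,0)^\top,I_3)$ with $\mu\neq0$, and $\Gamma(x)=e^{-|x|}I_3$. For every fixed $m$, there are $m$ models that satisfy Assumption 1 with these parameters and generate the same $X$, with the following property. For any series computed from $X$, its sample $R^2$ on the two unpriced factors, averaged over the $m$ models, is at most $1/m+o_p(1)$.*

## 4. The Critical Weight

Corollary 1 leaves out $\gamma=0$ and does not say how large a positive weight must be. Both questions are decided by the fluctuations of $F_t^2$. A portfolio can raise its second moment by concentrating its exposure on a period in which the factor happened to be volatile.

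**Assumption 2.** Assumption 1 holds with $K_0=0$, $K=1$ and $\Gamma_h(u)=e^{-|u|/h}$. In addition:

1. $E[F_t^2]=1$, $\mu=E[F_t]\ne0$ and $v^2=\mathrm{Var}(F_t^2)>0$.
2. The rows of $e$ are i.i.d. $N(0,\Sigma_e)$ with $\|\Sigma_e\|$ bounded, independently of factors and loadings.
3. $h\ge\log^2T$ and $Th^{1/3}\log N\log T=o(N)$.

Let $B$ be a standard Brownian motion. For $f\in H^1[0,\ell]$, put $\int f^2dB=B(\ell)f(\ell)^2-2\int Bff'$. Define
$$\rho(y)=\frac{(1-\mu^2)\,y}{1-\mu^2y},\qquad 0\le y\le1 .$$

**Theorem 2: phase transition.** *Let Assumption 2 hold, and let $\gamma=\gamma_T\ge0$ be a bounded deterministic sequence.*

**(a)** *Suppose $vT^{3/2}/h^2\to\kappa\in[0,\infty)$ and $\gamma\mu^2T^2/h^2\to g\in[0,\infty]$. If $g=\infty$, then $\hat F_1$ is consistent for $F$. If $g<\infty$, then*
$$\widehat{\mathrm{Corr}}(\hat F_1,F)^2\xrightarrow{D}\rho\Big(\big(\textstyle\int_0^1f_*\big)^2\Big),$$
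*and the limit lies strictly between zero and one. Here $f_*$ is the maximizer, unique up to sign, of*
$$\mathcal E(f)=-\int_0^1f'^2+\kappa\int_0^1f^2\,dB+g\Big(\int_0^1f\Big)^2$$
*over $f\in H^1_0[0,1]$ with $\int f^2=1$.*

**(b)** *Suppose $L=T/h^{4/3}\to\infty$, and set*
$$\gamma_{crit}=\frac1{\mu^2}\left(\frac{3v^2\log L}{8h}\right)^{2/3}.$$
*Then*
$$\widehat{\mathrm{Corr}}(\hat F_1,F)^2\xrightarrow{p}\begin{cases}1&\text{if }\liminf\gamma/\gamma_{crit}>1,\\ 0&\text{if }\limsup\gamma/\gamma_{crit}<1.\end{cases}$$

**Example: uncentered PCA.** Let $\gamma=0$. If $h\ll T\ll h^{4/3}$, then $f_*(y)=\sqrt2\sin\pi y$, and the squared correlation tends to $\rho(8/\pi^2)$. If $T/h^{4/3}$ has a positive finite limit, the limit is governed by the ground state of a white-noise Schrödinger operator. If $T\gg h^{4/3}$, the limit is zero. Relative to the memory of the loadings, a long sample is thus worse than a short one.

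**Example: magnitudes.** Take $T=606$ months, $h=12$, and a Gaussian factor with monthly Sharpe ratio $0.15$. Then $\mu^2\approx0.022$, $v^2\approx2$, and $\gamma_{crit}\approx15$. The formula keeps only the leading logarithm, so this is an order of magnitude. It shows that a threshold which vanishes asymptotically can still be large at realistic Sharpe ratios.

## 5. Extension: Projected RP-PCA

Pelger and Lettau (2017) propose applying RP-PCA to the rows $X_tP_{t-1}$, where $P_{t-1}$ projects on basis functions of lagged characteristics. Suppose that factors, loadings and dimensions satisfy Assumption 1, and that:

- $P_{t-1}$ has bounded rank, and its range contains the date-$t$ loading vectors;
- the second-moment matrix of $e_t$ given $P_{t-1}$ has bounded norm.

The projected panel then has the same common component. Its residual has squared Frobenius norm $O_p(T)=o_p(Nh)$, so Theorem 1 and its corollaries apply unchanged. Even correctly specified characteristics, used in this way, leave the threshold in place. Outside the boundary case, they also leave the limit of one moving factor per weight.

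## 6. Conclusion

With constant loadings, the risk-premium weight affects the efficiency with which strong factors are estimated. When loadings turn over, it determines whether they are estimated at all. Further moving factors are obtained by varying the weight.

These results concern the recovery of factors in sample. They assume i.i.d. factors, which excludes persistent volatility. The boundary case in which $b$ is an eigenvalue of the signal matrix is resolved only for the leading component of the one-factor model in Section 4.

## Appendix

For vectors and matrices, $o_p(\cdot)$ refers to the Euclidean and operator norms. The letter $C$ denotes constants.

### A. Results used

**(R1)** (Tropp, 2012, Theorem 6.2.) Let $Z_t$ be independent, centered, symmetric $n\times n$ matrices with $E[Z_t^k]\preceq\frac{k!}2r^{k-2}A_t^2$ for all $k\ge2$. With $\sigma^2=\|\sum A_t^2\|$,
$$P\big(\lambda_{\max}(\textstyle\sum Z_t)\ge y\big)\le n\exp\big(-y^2/(2\sigma^2+2ry)\big).$$

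**(R2)** (Vershynin, 2012, Theorem 5.48.) Let $y_1,\dots,y_N\in\mathbb R^n$ be independent with common second-moment matrix $\Sigma$. Then
$$E\big\|N^{-1}\textstyle\sum y_iy_i^\top-\Sigma\big\|\le\max(\|\Sigma\|^{1/2}\delta,\delta^2),\qquad \delta^2=C\,E[\max_i|y_i|^2]\,\log n/N .$$

**(R3)** (Komlós, Major and Tusnády, 1976.) Centered i.i.d. variables $\xi_t$ with variance $v^2$ and a finite exponential moment can be coupled with $B$ so that $\sup_{x\le T}|\sum_{t\le x}\xi_t-vB(x)|=O_p(\log T)$.

**(R4)** (McKean, 1994; Dumaz and Labbé, 2020, Theorems 1 and 4.) As $\ell\to\infty$, the maximum of $\int f^2dB-\int f'^2$ subject to $\int f^2=1$ is $(\frac38\log\ell)^{2/3}(1+o_p(1))$. This holds over $H_0^1[0,\ell]$ and over $H^1[0,\ell]$.

### B. Proofs for Section 3

Use the following notation:

- $Y_{t,i}=F_t^\top\Lambda_{t,i}$;
- $R$ is the $TK\times TK$ matrix with blocks $\Gamma_h(t-s)/h$;
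- $D$ is the $TK\times T$ block-diagonal matrix with blocks $F_t$;
- $J=\iota\otimes I_K$, so that $J^\top J=I_K$ and $D^\top J=F/\sqrt T$.

Put
$$A=D^\top R^{1/2},\qquad \Psi=R^{1/2}(I_T\otimes M)R^{1/2},\qquad \epsilon^2=\frac{T\log N\log T}{Nh}.$$
Note that $\|R\|\le h^{-1}\sum_u\|\Gamma_h(u)\|=O(1)$.

**Lemma 1.** *Under Assumption 1:*

1. *$A^\top A=\Psi+o_p(1)$.*
2. *$YY^\top/(Nh)=AA^\top+O_p(\epsilon)$.*
3. *$R^{1/2}J=J\Omega^{1/2}+o(1)$ and $AJ=F\Omega^{1/2}/\sqrt T+o_p(1)$.*
4. *For each column $y$ of $(\mathbb 1,G,F)$, $\ A^\top y/\sqrt T=J\Omega^{1/2}E[F_ty_t]+o_p(1)$.*

*Proof.* (1) Let $r_t$ be the $t$-th block column of $R^{1/2}$. Then $\|r_t\|^2\le C/h$ and $\sum r_tr_t^\top=R$. We have $A^\top A-\Psi=\sum Z_t$ with $Z_t=r_t(F_tF_t^\top-M)r_t^\top$. Since $F_t$ is sub-Gaussian,
$$E[(\pm Z_t)^k]\preceq k!\,(C/h)^{k-1}r_tr_t^\top,\qquad k\ge2 .$$
By (R1), the sum is $O_p(\sqrt{\log T/h})$.

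(2) Given $F$, the columns $Y_i/\sqrt h$ are i.i.d. with second-moment matrix $AA^\top$, whose norm is $O_p(1)$ by (1). The variable $|Y_i|^2\le\sum_t|F_t|^2|\Lambda_{t,i}|^2$ has conditional sub-exponential norm at most $C\sum|F_t|^2$. Hence $E[\max_i|Y_i|^2\mid F]=O_p(T\log N)$, and (R2) applies.

(3) The sums $h^{-1}\sum_{s=1}^T\Gamma_h(t-s)$ are bounded. They tend to $\Omega$ uniformly over $t$ at distance at least $\sqrt{hT}$ from both ends of the sample. The other dates are a vanishing fraction, so $RJ=J\Omega+o(1)$. Approximating the square root uniformly by polynomials gives the first claim. The second follows because $E|D^\top z|^2\le\|M\||z|^2$ for deterministic $z$.

(4) The vector equals $T^{-1/2}\sum r_tF_ty_t$. It has mean $R^{1/2}J\,E[F_ty_t]$ and total variance $O(1/h)$. ∎

**Lemma 2.** *For each fixed $j$, the $j$-th largest eigenvalue of $\Psi$ tends to $b$.*

*Proof.* The matrix $\Psi$ has the same eigenvalues as the block Toeplitz matrix with blocks $M^{1/2}\Gamma_h(t-s)M^{1/2}/h$. The norm of the latter is at most $\sup_{|\omega|\le\pi h}\|M^{1/2}S_h(\omega)M^{1/2}\|$, where $S_h(\omega)=h^{-1}\sum_u\Gamma_h(u)e^{-i\omega u/h}$.

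The Fourier transform of $\Gamma_h(\lfloor hx\rfloor)$ is $S_h(\omega)(1-e^{-i\omega/h})/(i\omega/h)$, and it converges uniformly to $S$. The scalar multiplier has modulus at least $2/\pi$ on $|\omega|\le\pi h$ and tends to one locally uniformly. As $S$ vanishes at infinity, $S_h-S\to0$ uniformly on that range. This gives the upper bound.

For the lower bound, let the frequency $\omega$ and the eigenvector $z$ attain $b$. Restrict the sequence $e^{i\omega t/h}z$ to each of $j$ disjoint intervals of length $\lfloor T/j\rfloor$, and normalize. By the argument for Lemma 1(3), these are $j$ orthonormal approximate eigenvectors with eigenvalue $b$. ∎

**Proof of Theorem 1.** Let $(\sigma_j,u_j,w_j)$ be the singular triples of $\mathcal X=WX/\sqrt{Nh}$. Then $\hat\theta_j=\sigma_j^2$ and $W\hat F_j\propto u_j$. Since $W$ changes only the mean of a series, $\hat F_j$ and $u_j$ have the same sample correlations, up to sign.

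*Step 1: the static factors.* Let $P$ and $P_\beta$ project on the column spaces of $WG$ and $\beta$. Both are zero if $K_0=0$. Write $\mathcal X=WG\beta^\top/\sqrt{Nh}+\mathcal Y$. Then $\mathcal Y=WY/\sqrt{Nh}+o_p(1)$, which is $O_p(1)$ by Lemma 1.

The first term of $\mathcal X$ has $K_0$ singular values of order $\sqrt{T/h}\to\infty$. So $\sigma_j$ diverges for $j\le K_0$ and is $O_p(1)$ otherwise. For $j\le K_0$,
$$(I-P)u_j=(I-P)\mathcal Yw_j/\sigma_j=O_p(1/\sigma_j),$$
and likewise $(I-P_\beta)w_j=O_p(1/\sigma_j)$. The projections on the leading $K_0$ left and right singular vectors are therefore $P+o_p(1)$ and $P_\beta+o_p(1)$. As $\mathrm{Var}(G_t)$ is positive definite, part 1 follows.

Let $\mathcal X'=\sum_{j>K_0}\sigma_ju_jw_j^\top$. The same bounds give
$$\mathcal X'=(I-P)\mathcal X(I-P_\beta)+o_p(1)=(I-P)\mathcal Y(I-P_\beta)+o_p(1).$$
Since $E[\Lambda_{t,i}\beta_i^\top]=0$, we have $E\|Y\beta\|_F^2=O(NT)$. Hence $\|YP_\beta\|^2=O_p(T)=o_p(Nh)$. By Lemma 1(2),
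$$\mathcal X'\mathcal X'^\top=VV^\top+o_p(1),\qquad V=(I-P)WA. \tag{1}$$

*Step 2: the signal matrix.* With $Z=(\mathbb 1,G)$, the matrix $W(I-P)W-I$ has the form $ZO_p(1)Z^\top/T$. By Lemma 1(4) and the law of large numbers, $A^\top Z/\sqrt T=J\Omega^{1/2}F^\top Z/T+o_p(1)$. Thus
$$V^\top V=\Psi+J\Omega^{1/2}\Big(\tfrac1TF^\top W(I-P)WF-M\Big)\Omega^{1/2}J^\top+o_p(1).$$

The matrix $F^\top W(I-P)WF/T$ converges to the Schur complement of the $G$-block in $\mathrm{Var}(G_t,F_t)+(1+\gamma)\bar\mu\bar\mu^\top$, where $\bar\mu=E[(G_t,F_t)]$. The quadratic form of this complement at $a$ is
$$a^\top\Sigma_{F|G}a+\min_c\big\{c^\top\mathrm{Var}(G_t)c+(1+\gamma)(a^\top\alpha+c^\top E[G_t])^2\big\}=a^\top\Sigma_{F|G}a+\tau(a^\top\alpha)^2 .$$
Lemma 1(3) gives $\Psi J=J\Omega^{1/2}M\Omega^{1/2}+o(1)$. With $\Pi=I-JJ^\top$, we obtain
$$V^\top V=JM_{RP}J^\top+\Pi\Psi\Pi+o_p(1). \tag{2}$$

By Lemma 2 and interlacing, each eigenvalue of $\Pi\Psi\Pi$ of fixed rank tends to $b$. Also,
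$$\lambda_{\max}(\Omega^{1/2}\Sigma_{F|G}\Omega^{1/2})\le\lambda_{\max}(\Omega^{1/2}M\Omega^{1/2})\le b, \tag{3}$$
so at most one eigenvalue of $M_{RP}$ exceeds $b$. This proves the eigenvalue limits. For $\gamma\le0$ the Schur complement is at most $M$, so $\theta(\gamma)\le b$, as claimed after the theorem.

*Step 3: eigenvectors.* Fix $j>K_0$, and let $\lambda>0$ be the limit of $\hat\theta_j$. Put $x=V^\top u_j/\sqrt\lambda$. By (1),
$$|x|\xrightarrow{p}1,\qquad V^\top Vx=\lambda x+o_p(1),\qquad u_j=Vx/\sqrt\lambda+o_p(1).$$

If $\lambda=\theta>b$, the spectral gap in (2) gives $x=\pm Jq+o_p(1)$. By Lemma 1(3),
$$u_j=\pm\frac{(I-P)WFa}{\sqrt{T\theta}}+o_p(1)=\pm\frac{W(Fa-Gc)}{\sqrt{T\theta}}+o_p(1), \tag{4}$$
where $c$ is the probability limit of $(G^\top W^2G)^{-1}G^\top W^2Fa$. The series $a^\top F_t-c^\top G_t$ has positive variance, so part 2 follows.

If $\lambda=b$, then (2) gives $(M_{RP}-bI)J^\top x=o_p(1)$. Under the hypothesis of part 3, this means $J^\top x=o_p(1)$. For a column $y$ of $(\mathbb 1,G,F)$, the vector $W(I-P)y$ is a combination of such columns with $O_p(1)$ coefficients. By Lemma 1(4),
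$$u_j^\top y/\sqrt T=x^\top A^\top W(I-P)y/\sqrt{Tb}+o_p(1)=o_p(1).$$
The case $y=\mathbb 1$ shows that the demeaned $u_j$ has norm tending to one. The other cases then give part 3. ∎

**Proof of Corollary 1.** Since $\Gamma\ge0$, the function $S$ is maximal at zero. Hence $b=\Omega M$, while $\theta(\gamma)=\Omega(M+\gamma E[F_t]^2)$. Apply Theorem 1. ∎

**Proof of Corollary 2.** The function $\theta$ is nondecreasing, so $\theta_j=\theta(\gamma_j)>b$ for all $j$. By (3), each $\theta_j$ exceeds the eigenvalues of $\Omega\Sigma_{F|G}$. The eigenvector equation then gives
$$a(\gamma_j)\propto(\theta_jI-\Omega\Sigma_{F|G})^{-1}\Omega\alpha,\qquad \tau(\gamma_j)\,\alpha^\top(\theta_jI-\Omega\Sigma_{F|G})^{-1}\Omega\alpha=1 .$$
Since $\tau$ is strictly increasing, the $\theta_j$ are distinct.

The matrix $\Omega\Sigma_{F|G}$ is diagonalizable with positive eigenvalues. So $\Omega\alpha=z_1+\dots+z_d$, where the $z_k$ are eigenvectors with distinct eigenvalues $\ell_k$ and form a basis of $\mathcal K$. Thus $a(\gamma_j)\propto\sum_kz_k/(\theta_j-\ell_k)$. The Cauchy matrix $[1/(\theta_j-\ell_k)]$ is invertible, so the $a(\gamma_j)$ also form a basis of $\mathcal K$. The criterion for $d=K$ follows from the same decomposition.

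All the weights are positive, so $W^{-1}$ is bounded. Step 1 and (4) therefore give convergence of the estimated span, including sample means. The maximal squared Sharpe ratio of the limiting span is
$$s_G^2+\max_{a\in\mathcal K\setminus\{0\}}\frac{(a^\top\alpha)^2}{a^\top\Sigma_{F|G}a}.$$
The unrestricted maximizer $\Sigma_{F|G}^{-1}\alpha=\sum z_k/\ell_k$ belongs to $\mathcal K$, which proves the claim. ∎

**Proof of Proposition 1.** Start from Gaussian loadings with $\Gamma_h(u)=e^{-|u|/h}I_3$. For $j\le m$, let $O^j_t$ rotate the last two coordinates by the angle $jt/\sqrt{hT}$. Model $j$ has factors $O^j_tF_t$ and loadings $O^j_t\Lambda_{t,i}$. This changes neither $X$ nor the law of the factors. The loading autocovariance becomes $e^{-|u|/h}O^j_u$, which has the same limit $\Gamma$ because $h/T\to0$.

For $j\ne k$, the sample cross-moment of the unpriced factors of models $j$ and $k$ has mean $O(\sqrt{h/T})$ and variance $O(1/T)$. The $m$ planes spanned by these factors are therefore asymptotically orthogonal, and their sample means vanish. Bessel's inequality gives the claim. ∎

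### C. Proofs for Section 4

Let $\phi=e^{-1/h}$. Inverting the matrix $[\phi^{|t-s|}]$ gives $R=c_h(I+Q)^{-1}$, where $c_h=\frac{1+\phi}{h(1-\phi)}\to2$ and
$$Q(\psi):=\psi^\top Q\psi=h_1^2\sum_{t<T}(\psi_{t+1}-\psi_t)^2+h_2(\psi_1^2+\psi_T^2).$$
Here $h_1=\sqrt\phi/(1-\phi)$ and $h_2=\phi/(1-\phi)$ are both $h(1+o(1))$. Define
$$U=(I+Q)^{-1/2},\qquad \xi_t=F_t^2-1,\qquad \Xi=\mathrm{diag}(\xi_t),\qquad p=UF/\sqrt T,$$
$$H_\gamma=UDW^2DU-I=U(\Xi-Q)U+\gamma pp^\top .$$
Lemma 1 gives
$$\|U\Xi U\|=o_p(1),\quad U\iota=\iota+o(1),\quad p=\mu\iota+o_p(1),\quad UDF/\sqrt T=\iota+o_p(1). \tag{5}$$

The following test vectors are used repeatedly. For smooth $f\in H_0^1[0,1]$ with $\int f^2=1$, put $\eta_t=f(t/T)/\sqrt T$ and $x_f=U^{-1}\eta$. Then
$$|x_f-\eta|^2\le Q(\eta)=O(h^2/T^2),\qquad |x_f|\to1,\qquad \iota^\top x_f\to\textstyle\int f . \tag{6}$$
The integral $\int f$ can be made arbitrarily close to one.

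**Lemma 3.** *Under the hypotheses of Theorem 2, there is a random unit vector $x$ with*
$$x^\top H_\gamma x\ge\lambda_{\max}(H_\gamma)-o_p(h^{-2/3}),\qquad \widehat{\mathrm{Corr}}(\hat F_1,F)^2=\rho\big((\iota^\top x)^2\big)+o_p(1).$$

*Proof.* We have $\|e\|^2=O_p(N)$. Since $Y$ has rank at most $T$ and is independent of the Gaussian matrix $e$, also $\|Ye^\top\|=O_p(\|Y\|\sqrt T)$. Put $V=WDU$. By Lemma 1(2) and Assumption 2,
$$WXX^\top W/(Nhc_h)=VV^\top+O_p(\epsilon+1/h)=VV^\top+o_p(h^{-2/3}).$$

Let $u$ be the top eigenvector of the left side, and put $x=V^\top u/|V^\top u|$. Then
$$|Vx|^2\ge(u^\top Vx)^2=|V^\top u|^2\ge\|V\|^2-o_p(h^{-2/3}).$$
This is the first claim. As $\|V\|\ge1-o_p(1)$, it also gives $u=Vx/|Vx|+o_p(1)$. Hence $\hat F_1$ is proportional to $DUx+o_p(1)$.

Next, $|DUx|^2=1+x^\top H_0x$. By (5), $x^\top H_0x\le o_p(1)$, and
$$x^\top H_0x\ge\iota^\top H_\gamma\iota-\gamma|p|^2-o_p(1)=-o_p(1).$$
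Thus $|DUx|\xrightarrow{p}1$. Put $m=\iota^\top x$. By (5), the inner products of $DUx$ with $\iota$ and $F/\sqrt T$ are $\mu m+o_p(1)$ and $m+o_p(1)$. The squared correlation is therefore
$$\frac{(m-\mu^2m)^2}{(1-\mu^2m^2)(1-\mu^2)}+o_p(1)=\rho(m^2)+o_p(1).\qquad∎$$

**Proof of Theorem 2(a).** Let $\kappa_T=vT^{3/2}/h^2$ and $g_T=\gamma\mu^2T^2/h^2$. Suppose first that $g<\infty$. Define
$$B_T(y)=\frac1{v\sqrt T}\sum_{t\le Ty}\xi_t,\qquad I_T(y)=\frac1{\mu T}\sum_{t\le Ty}F_t .$$
Because $T=O(h^{4/3})$, the error $o_p(h^{-2/3})$ in Lemma 3 is $o_p(h^2/T^2)$. By Donsker's theorem and Skorokhod's representation, we may assume that, almost surely, $B_T\to B$ and $I_T(y)\to y$ uniformly and this error is $o(h^2/T^2)$.

*Compactness.* Put $\psi=Ux$, so that $|\psi|^2+Q(\psi)=1$. Let $f_T$ interpolate linearly the values $f_T(t/T)=\sqrt T\psi_t$, and let it be constant on $[0,1/T]$. Then
$$\frac{T^2}{h^2}x^\top H_\gamma x=-(1+o(1))\Big[\int f_T'^2+\frac Th\big(f_T(0)^2+f_T(1)^2\big)\Big]+\kappa_T\int f_T^2\,dB_T+g_T\Big(\int f_T\,dI_T\Big)^2 .$$
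The same identity for the vectors $x_f$ shows that the left side has limit inferior at least $\sup\mathcal E$.

The norms $\|f_T\|_2$ are bounded. The last term is bounded by Cauchy–Schwarz. After integration by parts, the middle term is at most $C(1+\|f_T'\|_2)$, with $C$ depending on the sample path. So the bracket is bounded. In particular, $Q(\psi)\to0$ and $|\psi|\to1$.

Every subsequence therefore has a further subsequence along which $f_T$ converges, uniformly and weakly in $H^1$, to some $f\in H_0^1$ with $\int f^2=1$. The last two terms converge, and $\int f'^2$ is weakly lower semicontinuous. Hence $f$ maximizes $\mathcal E$.

*Uniqueness.* The maximizers of the quadratic form $\mathcal E$ are the unit vectors of a linear space, and $\mathcal E(|f|)\ge\mathcal E(f)$.

If $g>0$, this inequality is strict when $f$ changes sign. So every nonzero element of the space has nonzero integral, and the space is one-dimensional.

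If $g=0$, the Euler–Lagrange equation is $(f'+\kappa Bf)'=\kappa Bf'+\lambda f$. This is a linear system for $(f,f'+\kappa Bf)$ with continuous coefficients. The condition $f(0)=0$ determines its solution up to scale.

In both cases $f_*$ has one sign and is not constant, so $0<(\int f_*)^2<1$. Finally, $\iota^\top x=\iota^\top\psi+o(1)$ by (5). Hence $(\iota^\top x)^2\to(\int f_*)^2$, and Lemma 3 gives the limit.

*The case $g=\infty$.* The bounds above, with $\gamma=0$, show that $\lambda_{\max}(H_0)$ and $x_f^\top H_0x_f$ are $O_p(h^2/T^2)=o_p(\gamma)$. Compare $x$ with $x_f/|x_f|$ in Lemma 3 and divide by $\gamma\mu^2$. This gives $(\iota^\top x)^2\ge(\int f)^2-o_p(1)$. Now let $\int f\to1$. ∎

For part (b), put $\Delta=\mu^2\gamma_{crit}$. Then $\Delta\to0$ and $h^{-2/3}=o(\Delta)$.

**Lemma 4.** *If Assumption 2 holds and $L\to\infty$, then $\lambda_{\max}(k\Xi-Q)/\Delta\xrightarrow{p}k^{4/3}$ for each fixed $k>0$.*

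*Proof.* Let $\zeta=O_p(\log T)$ be the coupling error in (R3). Take $f\in H^1[0,T]$ and $\psi_t=f(t)$. With $L^2[0,T]$ norms, integration by parts gives
$$\Big|\sum\xi_t\psi_t^2-v\!\int\! f^2dB\Big|\le\zeta\big(f(T)^2+2\|f\|\|f'\|\big),\qquad \big||\psi|^2-\|f\|^2\big|\le2\|f\|\|f'\| .$$
Also $\sum(\psi_{t+1}-\psi_t)^2\le\|f'\|^2$. Equality holds if $f$ is the linear interpolation of $\psi$, constant on $[0,1]$.

Fix $c>0$ and $\delta\in(0,1)$, and let $\Phi(\psi)=\psi^\top(k\Xi-Q-c\Delta I)\psi$. Since $h\ge\log^2T$, we have $(\zeta+1)^2/h^2=O_p(1/h)=o_p(\Delta)$. Therefore
$$2(k\zeta+c\Delta)\|f\|\|f'\|\le\tfrac\delta2h^2\|f'\|^2+o_p(\Delta)\|f\|^2 .$$
Moreover, $k\zeta\le h_2$ with probability tending to one.

It follows that, with probability tending to one, every $\psi$ and its interpolation $f$ satisfy
$$\Phi(\psi)\le kv\!\int\! f^2dB-(1-\delta)h^2\|f'\|^2-(c-o_p(1))\Delta\|f\|^2 .$$
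Likewise, every $f\in H^1_0[1,T]$, extended by zero, satisfies
$$\Phi(\psi)\ge kv\!\int\! f^2dB-(1+\delta)h^2\|f'\|^2-(c+o_p(1))\Delta\|f\|^2 .$$

Rescale time by $((1\mp\delta)h^2/(kv))^{2/3}$. The interval then has length of order $L$. By (R4), the maximum of the first two terms over $\|f\|=1$ is
$$k^{4/3}(1\mp\delta)^{-1/3}\Delta\,(1+o_p(1)).$$
Choose $\delta$ small. With probability tending to one, $\Phi\le0$ everywhere if $c>k^{4/3}$, and $\Phi>0$ somewhere if $c<k^{4/3}$. ∎

**Proof of Theorem 2(b).** Inequalities below hold with probability tending to one.

*Step 1: $\lambda_{\max}(H_0)=\Delta(1+o_p(1))$.* We have
$$\lambda_{\max}(H_0)=\max_\psi\frac{\psi^\top\Xi\psi-Q(\psi)}{|\psi|^2+Q(\psi)} .$$
Lemma 4 with $k=1$ gives the upper bound.

For the lower bound, let $\psi$ be a unit top eigenvector of $(1-\delta)\Xi-Q$. Its eigenvalue $\lambda$ lies in $(0,\delta)$ by Lemma 4, so $\psi^\top\Xi\psi\ge Q(\psi)$. Then
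$$\psi^\top\Xi\psi-Q(\psi)=\lambda+\delta\,\psi^\top\Xi\psi\ge\lambda\,(1+Q(\psi)).$$
Thus $\lambda_{\max}(H_0)\ge\lambda=(1-\delta)^{4/3}\Delta(1+o_p(1))$, and $\delta>0$ is arbitrary.

*Step 2: there is a unit vector $z=\iota+o_p(1)$ with $H_0z=o_p(\Delta)$.* Lemma 4 with $k=2$ gives $\Xi\preceq Q/2+2\Delta I$. Hence $3\Delta I-H_0\succeq U(\Delta I+Q/2)U$. For the test vectors in (6), $H_0x_f=U(\Xi\eta-Q\eta)$. Therefore
$$x_f^\top H_0(3\Delta I-H_0)^{-1}H_0x_f\le4Q(\eta)+2(\Xi\eta)^\top(\Delta I+Q/2)^{-1}\Xi\eta .$$

The first term on the right is $O(h^{-2/3}L^{-2})=o(\Delta)$. For the second, the form $\sum(\psi_{t+1}-\psi_t)^2$ has eigenvalues $4\sin^2(\pi j/2T)\ge4j^2/T^2$ for $0\le j<T$. The $\xi_t$ are independent and centered, and $\eta_t^2\le C/T$. So the second term has expectation at most
$$\frac CT\sum_{j\ge0}\frac1{\Delta+h^2j^2/T^2}\le\frac C{T\Delta}+\frac C{h\sqrt\Delta}\le C\Delta\Big(\frac1L+\frac1{\log L}\Big)=o(\Delta).$$

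The spectral measure $\nu$ of $H_0/\Delta$ at $x_f$ is supported in $(-\infty,3)$, and we have shown that
$$\int \frac{y^2}{3-y}\,\nu(dy)\xrightarrow{p}0 .$$
So $\nu$ concentrates at zero. By (6), $x_f$ can be taken arbitrarily close to $\iota$, so the spectral measure at $\iota$ also concentrates at zero. Take for $z$ the normalized spectral projection of $\iota$ on $[-\delta_T\Delta,\delta_T\Delta]$, with $\delta_T\to0$ slowly enough.

*Step 3: the two sides of the threshold.* By Step 2 and (5),
$$H_\gamma z=\gamma\mu^2z+o_p(\Delta+\gamma). \tag{7}$$

Suppose $\gamma\mu^2\le(1-\delta)\Delta$. By (7), all but $o_p(1)$ of the spectral mass of $z$ under $H_\gamma$ lies below $(1-\delta/2)\Delta$. On the other hand, $\lambda_{\max}(H_\gamma)\ge\lambda_{\max}(H_0)$. By Step 1 and Lemma 3, all but $o_p(1)$ of the spectral mass of $x$ lies above that level. Hence $\iota^\top x=z^\top x+o_p(1)=o_p(1)$.

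Suppose instead $\gamma\mu^2\ge(1+\delta)\Delta$. By interlacing, the second eigenvalue of $H_\gamma$ is at most $\lambda_{\max}(H_0)=\Delta(1+o_p(1))$. By (7), the top eigenvalue is then separated from the rest by at least a constant multiple of $\gamma$, and its eigenvector is $\pm z+o_p(1)$. Lemma 3 forces $x=\pm z+o_p(1)$, so $(\iota^\top x)^2\xrightarrow{p}1$.

Since $\rho(0)=0$ and $\rho(1)=1$, Lemma 3 completes the proof. ∎

## References

- Baltagi, B., C. Kao and F. Wang (2017). Identification and estimation of a large factor model with structural instability. *J. Econometrics* 197.
- Bates, B., M. Plagborg-Møller, J. Stock and M. Watson (2013). Consistent factor estimation in dynamic factor models with structural instability. *J. Econometrics* 177.
- Breitung, J. and S. Eickmeier (2011). Testing for structural breaks in dynamic factor models. *J. Econometrics* 163.
- Dumaz, L. and C. Labbé (2020). Localization of the continuous Anderson Hamiltonian in 1-D. *Probab. Theory Related Fields* 176. Theorem numbers refer to arXiv:1711.04700.
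- Fan, J., Y. Liao and W. Wang (2016). Projected principal component analysis in factor models. *Ann. Statist.* 44.
- Helland, I. (1990). Partial least squares regression and statistical models. *Scand. J. Statist.* 17.
- Kelly, B., S. Pruitt and Y. Su (2019). Characteristics are covariances. *J. Financial Economics* 134.
- Komlós, J., P. Major and G. Tusnády (1976). An approximation of partial sums of independent RV's, and the sample DF. II. *Z. Wahrsch. Verw. Gebiete* 34.
- Lettau, M. and M. Pelger (2020). Estimating latent asset-pricing factors. *J. Econometrics* 218.
- Lyu, Z. and M. Yuan (2025). Weak factor analysis via temporally weighted PCA. arXiv:2508.15675.
- McKean, H. (1994). A limit law for the ground state of Hill's equation. *J. Stat. Phys.* 74.
- Mikkelsen, J., E. Hillebrand and G. Urga (2019). Consistent estimation of time-varying loadings in high-dimensional factor models. *J. Econometrics* 208.
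- Motta, G., C. Hafner and R. von Sachs (2011). Locally stationary factor models: identification and nonparametric estimation. *Econometric Theory* 27.
- Onatski, A. and C. Wang (2021). Spurious factor analysis. *Econometrica* 89.
- Pelger, M. and M. Lettau (2017). Estimating asset pricing factors from large-dimensional panel data. UC Berkeley Risk Seminar, January 24.
- Pelger, M. and R. Xiong (2022). State-varying factor models of large dimensions. *J. Bus. Econ. Statist.* 40.
- Ramírez, J., B. Rider and B. Virág (2011). Beta ensembles, stochastic Airy spectrum, and a diffusion. *J. Amer. Math. Soc.* 24.
- Su, L. and X. Wang (2017). On time-varying factor models: estimation and testing. *J. Econometrics* 198.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12.
- Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press.
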